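# The cost of gluing a quantum Markov chain from its marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum Markov chain $\rho_{ABC}$ is determined by $\rho_{AB}$ and $\rho_{BC}$, and Gao and Yu showed that learning these marginals is a nearly optimal way to learn the chain. We ask how many copies of the marginals are needed to produce *one physical copy* of the chain, by an arbitrary quantum operation. For $d_A,d_B,d_C\ge2$ and every sufficiently small constant error in trace distance, we prove the following.

- The sample complexity is $\tilde\Theta(d_B^2\min\{d_A,d_C\})$. It grows with the end systems even when $B$ is a qubit, whereas $O(d_B)$ copies suffice when $B$ is classical in a known basis.
- $\tilde O(d_B^2d_C)$ copies of $\rho_{BC}$ implement one use of a channel $B\to BC$ that recovers every Markov chain with this marginal. This saves a factor $d_C$ over the method of Gao and Yu, and is optimal up to logarithms.
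- One use of the Petz map itself, on inputs with the correct $B$-marginal, costs $\tilde\Theta(d_B^2d_C^2)$ copies, as many as tomography.

## 1. Introduction

The number of copies needed to process an unknown quantum state depends on what has to come out. A classical description of a $d$-dimensional state takes $\tilde\Theta(d^2)$ copies at constant accuracy [HHJ+17, OW16]. When the output is itself a quantum system, coherent processing can be far cheaper than measuring first [LTHC26].

Quantum Markov chains are defined by a task with quantum output. The following properties of $\rho_{ABC}$ are equivalent [Pet86, HJPW04].

- Some channel $B\to BC$ takes $\rho_{AB}$ to $\rho_{ABC}$.
- The Petz map $\mathcal P_{\rho_{BC}}(X)=\rho_{BC}^{1/2}\rho_B^{-1/2}X\rho_B^{-1/2}\rho_{BC}^{1/2}$ does so.
- There is a decomposition $B=\bigoplus_kL_k\otimes R_k$ for which
$$\rho_{ABC}=\bigoplus_kp_k\,\rho^k_{AL_k}\otimes\rho^k_{R_kC}.\tag{1}$$

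Gao and Yu [GY22] proved a dimension-free continuity bound for the Petz map. They deduced that, at constant accuracy, tomography of a chain costs $\tilde\Theta(d_B^2(d_A^2+d_C^2))$ copies and certification costs $\Theta(d_B(d_A+d_C))$. Both algorithms use only the marginals, as do the later equivalence testers of [SST26]. Gao and Yu also carry out recovery physically: their Markov chain tester learns $\rho_{BC}$ and applies the Petz map of the estimate. For recovery error $\epsilon$, this takes $\tilde O(d_B^2d_C^2/\epsilon^2)$ copies.

Other work implements the Petz map through block encodings [GLM+22], Uhlmann transformations [UNWT25] or tomography [LAHP26]. The case of an unknown channel and a known reference state is studied in [Rev26]. In our setting the channel is a partial trace, and it is the reference state that is unknown.

### 1.1 Our results

*How many copies of $\rho_{AB}$ and $\rho_{BC}$ does it take to make one copy of an unknown quantum Markov chain $\rho_{ABC}$?*

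Call a channel $\Lambda$ a *gluing protocol* with $n$ copies and error $\epsilon$ if
$$\tfrac12\|\Lambda(\rho_{AB}^{\otimes n}\otimes\rho_{BC}^{\otimes n})-\rho_{ABC}\|_1\le\epsilon$$
for all quantum Markov chains of the given dimensions.

Suppose first that $B$ is classical in a known basis. Read $B$ in one copy of $\rho_{AB}$, find a copy of $\rho_{BC}$ with the same value, and join the two. This fails with probability $\sum_kp_k(1-p_k)^n\le d_B/n$, whatever $d_A$ and $d_C$ are. Dimension-free continuity suggests that a coherent version of this procedure might also avoid $d_A$ and $d_C$. It cannot.

**Theorem 1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $d_A,d_B,d_C\ge2$ and $d=\min\{d_A,d_C\}$. Every gluing protocol with error $0<\epsilon\le\epsilon_0$ has*
$$n\ge\frac{c}{\log^3(dd_B)}\min\Big\{\frac{d\,d_B^2}{\epsilon^2},\ d^2d_B^2\Big\}.$$

For $d_B=2$, the hard instances have a classical $B$ whose basis is unknown.

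The matching algorithm solves a stronger problem. A *recovery protocol* is a channel $\Lambda:B\otimes(BC)^{\otimes n}\to BC$ such that $(\mathrm{id}_A\otimes\Lambda)(\rho_{AB}\otimes\rho_{BC}^{\otimes n})$ is within trace distance $\epsilon$ of $\rho_{ABC}$. This must hold for every quantum Markov chain, with $A$ of any finite dimension.

**Theorem 2.** *For $d_B,d_C\ge2$ and $0<\epsilon\le1/2$, there is a recovery protocol with error $\epsilon$ and*
$$n\le d_B^2d_C\,\big(\log(d_Bd_C)/\epsilon\big)^{O(1)}.$$

Condition (1) is symmetric in $A$ and $C$, so we may recover the smaller end. Hence gluing at small constant error costs $\tilde\Theta(d_B^2\min\{d_A,d_C\})$ copies. To our knowledge, the best previous upper bound was the $\tilde O(d_B^2\min\{d_A,d_C\}^2)$ implied by [GY22], and no lower bound had been given.

*Could the same saving be obtained by implementing the Petz map more cleverly?*

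**Theorem 3.** *Let $d_B,d_C\ge2$ and let $\epsilon>0$ be a sufficiently small constant. Consider channels that receive $n$ copies of $\rho_{BC}$, with $\rho_B$ invertible, and the $B$ part of any $\omega_{AB}$ with $\omega_B=\rho_B$. To output $\mathcal P_{\rho_{BC}}(\omega_{AB})$ within trace distance $\epsilon$, $n=\tilde\Theta(d_B^2d_C^2)$ copies are necessary and sufficient.*

Thus the tomographic implementation in [GY22] is nearly optimal for the Petz map, but recovery can be done more cheaply by another map. We do not determine the optimal dependence on $\epsilon$, and we make no claim about running time.

## 2. Preliminaries

### 2.1 Notation

Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\pi$ for a maximally mixed state, and $S(\cdot)$ and $S(\cdot\|\cdot)$ for entropy and relative entropy. The normalized trace is $\tau$, and $\|X\|_{(q)}=(\tau|X|^q)^{1/q}$. Matrix units are $e_{uv}=|u\rangle\langle v|$.

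On $\mathbb C^m\otimes\mathbb C^m$, let $W$ be the swap and $\Phi=\frac1m\sum_{u,v}e_{uv}\otimes e_{uv}$ the maximally entangled projector. We normalize an $m\times m$ GUE matrix $G$ so that
$$\mathbb E\,G\otimes G=W/m,\qquad\mathbb E\,G^T\otimes G=\Phi.$$
The standard tail bound gives $\Pr(\|G\|>3)=O(e^{-cm})$.

### 2.2 Reset channels

Given $B=\bigoplus_kL_k\otimes R_k$, with block projectors $\Pi_k$ and states $\lambda_k$ on $L_k$, define the *reset channel*
$$\mathcal F(X)=\bigoplus_k\lambda_k\otimes\operatorname{tr}_{L_k}(\Pi_kX\Pi_k).$$
For a chain of the form (1), let
$$\mathcal G(X)=\bigoplus_k\rho^k_{AL_k}\otimes\operatorname{tr}_{L_k}(\Pi_kX\Pi_k).\tag{2}$$
Then $\mathcal G\rho_{BC}=\rho_{ABC}$, and $\operatorname{tr}_A\circ\,\mathcal G$ is a reset channel that fixes $\rho_{BC}$. Moreover, $\mathcal G\omega_{B\bar B}$ is a Markov chain for every state $\omega_{B\bar B}$. Throughout, $\bar B$ is a system of the same dimension as $B$.

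### 2.3 Previous results

**Lemma 2.1** ([GY22, Theorem 3.9]). *If $\sigma_{AB\bar B}$ is a Markov chain and $\omega_{B\bar B}$ is a state with $\omega_B$ invertible, then*
$$\|\mathcal P_\omega(\sigma_{AB})-\sigma_{AB\bar B}\|_1\le4\|\omega_{B\bar B}-\sigma_{B\bar B}\|_1^{1/2}.$$

Singular $\sigma_B$ is covered by continuity, since (1) shows that full-rank chains are dense among chains.

On $n$ copies of a system, the Jucys–Murphy operators $J_j=\sum_{i<j}W_{ij}$ commute and have integer eigenvalues of modulus less than $n$. For any function $\phi$, the operator $\sum_j\phi(J_j)$ acts on the Schur–Weyl block of a Young diagram $\lambda$ as the scalar $\sum_{(u,v)\in\lambda}\phi(v-u)$ [Juc74]. Let $\mathrm{SW}^n(\alpha)$ be the distribution of $\lambda$ in the state $\alpha^{\otimes n}$.

**Lemma 2.2** ([OW16, Theorems 1.2 and 1.11]).

*(a) From $n$ copies of a $b$-dimensional state $\rho$ one can obtain an estimate $\tilde\rho$, itself a state, with $\mathbb E\|\tilde\rho-\rho\|_2^2\le4b/n$.*

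*(b) If the spectrum of $\alpha$ majorizes that of $\beta$, then $\mathrm{SW}^n(\alpha)$ and $\mathrm{SW}^n(\beta)$ can be coupled so that the first diagram always dominates the second.*

## 3. Useful lemmata

Section 3.1 serves the lower bounds. Sections 3.2–3.4 serve the upper bound.

### 3.1 One output and many inputs

Consider an output register $0$ of dimension $d_0$ and input registers $1,\dots,N$.

**Lemma 3.1.** *If a state $\omega$ is maximally mixed on the inputs, then $|\operatorname{tr}\omega X|\le d_0^{2/q}\|X\|_{(q)}$ for all $X$ and $q\ge1$.*

*Proof.* We have $\omega\le d_0I\otimes\operatorname{tr}_0\omega$. So the density of $\omega$ with respect to $\tau$ has $\|\cdot\|_{(1)}$-norm $1$ and operator norm at most $d_0^2$. Apply Hölder's inequality. ∎

The next two estimates are of Rosenthal type, compare [JX08]. We need leading constant $1$ in the first, and we prove both by the Efron–Stein decomposition.

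Let $E_j$ be the normalized partial trace over input $j$, tensored with the identity, and let $F_j=1-E_j$. These are commuting orthogonal projections for $\langle\zeta,\xi\rangle=\tau(\zeta^\dagger\xi)$. Let $\mathcal K_U$ be the range of $\prod_{j\in U}F_j\prod_{j\notin U}E_j$. An operator $\xi$ has *degree at most $w$* if it lies in $\bigoplus_{|U|\le w}\mathcal K_U$. In that case $\sum_j\|F_j\xi\|_{(2)}^2\le w\|\xi\|_{(2)}^2$.

Operators act on this Hilbert space by left multiplication. One that is trivial on input $i$ commutes with $E_i$. If each term of a sum $M$ touches at most $k$ inputs, then for every integer $p\ge1$,
$$\|M\|_{(2p)}\le\sup|\langle\zeta,M\xi\rangle|,\tag{3}$$
where $\zeta,\xi$ range over unit vectors of degree at most $kp$. Indeed, $\|M\|_{(2p)}^p$ is the $\|\cdot\|_{(2)}$-norm of the vector obtained by applying $p$ alternating factors $M,M^\dagger$ to $I$, and each factor raises the degree by at most $k$.

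**Lemma 3.2.** *Let $X_j$ act on registers $0$ and $j$, with $0\le X_j\le I$ and $E_j(X_j)\le\nu I$. Then*
$$\Big\|\sum_jX_j\Big\|_{(2p)}\le\max_{|U|\le p}\Big\|\sum_{j\in U}X_j\Big\|+2\sqrt{Np\nu}+N\nu.$$

*Proof.* In (3), insert $E_j+F_j$ on both sides of $X_j$. The map $\sum_jF_jX_jF_j$ preserves each $\mathcal K_U$, and there it equals the compression of $\sum_{j\in U}X_j$. This gives the first term.

Since $E_j(X_j^2)\le\nu I$, we have $\|X_jE_j\xi\|_{(2)}\le\sqrt\nu$. Also $\sum_j\|F_j\zeta\|_{(2)}\le\sqrt{Np}$. So each of the two mixed sums is at most $\sqrt{Np\nu}$. Finally, each $E_jX_jE_j$ has norm at most $\nu$. ∎

Now let each input consist of a *core* $\mathbb C^m$ and a qubit with Pauli operator $s=\mathrm{diag}(1,-1)$.

**Lemma 3.3.** *Let $M$ be a sum, over some set of ordered pairs $j\ne k$, of operators $h_{jk}=s_js_kV\Psi V'$ of the following kind.*

- *$\Psi$ is a maximally entangled projector of Schmidt rank $r$ between a tensor factor of the output and a tensor factor of core $j$.*
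- *$V$ and $V'$ are products of contractions, each acting on core $j$ or core $k$ alone, except that exactly one of $V,V'$ also contains one swap $W_{jk}$ of the cores.*

*Then $\|M\|_{(2p)}=O(Np/r+N^{1/2}p^{3/2}+p^2)$.*

*Proof.* Use (3) with degree $w=2p$. For $\alpha\subseteq\{j,k\}$, let $F_\alpha$ apply $F_i$ for $i\in\alpha$ and $E_i$ for the other members of the pair. For each of the four choices of $\alpha$,
$$\sum_{j\ne k}\|F_\alpha\xi\|_{(2)}^2\le N^{2-|\alpha|}w^{|\alpha|}.$$
By Cauchy–Schwarz, the blocks $F_\alpha h_{jk}F_\beta$ contribute at most their largest norm times $N^{2-t/2}w^{t/2}$, where $t=|\alpha|+|\beta|$.

The Pauli factors give $E_j(h_{jk})=E_k(h_{jk})=0$, so a block vanishes unless $\alpha\cup\beta=\{j,k\}$. All blocks have norm at most $1$, which settles $t\ge3$. It remains to bound the blocks with $t=2$ by $1/r$.

If $\beta=\emptyset$, use
$$E_jE_k(h_{jk}^\dagger h_{jk})\le E_jE_k(V'^\dagger\Psi V')\le E_jE_k(\Psi)=r^{-2}I.$$
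The second inequality holds because the difference is $E_jE_k(R\Psi R)$ with $R=(I-V'V'^\dagger)^{1/2}$. The case $\alpha=\emptyset$ follows by taking adjoints.

Let $\alpha=\{j\}$ and $\beta=\{k\}$. The projector $\Psi$ is an average of tensor products of Weyl unitaries. Moving factors through the swap, we can therefore write $h_{jk}$ as an average of operators $s_js_k\,o\,u_jW_{jk}v_j$. Here $o$ is a contraction on the output and $u_j,v_j$ are contractions on core $j$. If $\xi=E_j\xi$, then
$$E_k(s_js_k\,o\,u_jW_{jk}v_j\xi)=s_j\,o\,u_j\,E_k(W_{jk}s_k\xi)\,v_j.$$
On operators trivial on input $j$, the map $E_k(W_{jk}\,\cdot\,)$ averages out qubit $k$, moves core $k$ to core $j$, and divides by $m$. So this block has norm at most $1/m\le1/r$. For $\alpha=\{k\}$ and $\beta=\{j\}$, move the factors to core $k$ instead. ∎

### 3.2 A spectral statistic with bounded influences

The purity statistic $\sum_jJ_j$ underlies the closeness test of [BOW19]; see [FOW26] for recent uses of the $J_j$. Removing one copy can change it by $n-1$. We damp the statistic so that the change is logarithmic.

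Define $\phi$ on the integers by $\phi(0)=0$ and $\phi(z+1)-\phi(z)=(3z^2+3z+1)^{-1/2}$. Then $|\phi(z)|\le1+\log n$ for $|z|\le n$. Put
$$f_n=\sum_{j=1}^n\phi(J_j),\qquad g_n(\alpha)=\operatorname{tr}f_n\alpha^{\otimes n}.$$

**Lemma 3.4.** *Let $n,D\ge2$ and let $\rho,\sigma$ be states on $\mathbb C^D$. Put $\mu=\frac12(\rho+\sigma)$, $\alpha=\frac12(\rho\oplus\sigma)$ and $\beta=\frac12(\mu\oplus\mu)$. For an absolute constant $0<c<1/2$,*
$$g_n(\alpha)-g_n(\beta)\ge\Delta\,\|\rho-\sigma\|_1^2,\qquad\Delta:=\frac{cn}{(1+D/\sqrt n)\log D}.$$

*Proof.* Let $x$ be any diagonal state on $\mathbb C^{2D}$ with entries $x_u>x_v$. For a function $\varphi$ on the integers, set
$$\mathcal I(\varphi)=\operatorname{tr}\big[\varphi(J_n)\,x^{\otimes(n-1)}\otimes(e_{uu}-e_{vv})\big].$$
By permutation invariance, the derivative of $\operatorname{tr}[\sum_j\varphi(J_j)x^{\otimes n}]$ in the direction $e_{uu}-e_{vv}$ is $n\mathcal I(\varphi)$.

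Going up in dominance order moves boxes to earlier rows and later columns. So Lemma 2.2(b) shows that $\mathcal I(\varphi)\ge0$ for nondecreasing $\varphi$. Also $\mathcal I(1)=0$.

Write $l=n-1$. Then $\mathcal I(z)=l(x_u-x_v)$. The expansion of $J_n^3$ contains $l(l-1)(l-2)$ four-cycles through $n$ and $l(2l-1)$ transpositions moving $n$. Its other terms fix $n$ and contribute zero. Hence
$$\mathcal I(z^3)=l(l-1)(l-2)(x_u^3-x_v^3)+l(2l-1)(x_u-x_v)\le(3n^2x_u^2+2n)\,\mathcal I(z).$$

The numbers $w_k=\mathcal I(\mathbf 1_{z>k})/\mathcal I(z)$ form a probability distribution, and
$$\mathcal I(\varphi)=\mathcal I(z)\sum_kw_k\big(\varphi(k+1)-\varphi(k)\big).$$
In particular $\sum_kw_k(3k^2+3k+1)\le3n^2x_u^2+2n$. Jensen's inequality for $t\mapsto t^{-1/2}$ now gives
$$(\partial_u-\partial_v)g_n=n\mathcal I(\phi)\ge\frac{n(x_u-x_v)}{4(x_u+n^{-1/2})}.$$

We compare this with $h(x)=\sum_u(x_u+\kappa)\log(x_u+\kappa)$, where $\kappa=1/(2D)$. Using $\log t\le(1-1/t)(1+\log t)$ for $t\ge1$,
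$$(\partial_u-\partial_v)h\le\big(1+\log(1+2D)\big)\frac{x_u-x_v}{x_u+\kappa}.$$
Since $x_u+n^{-1/2}\le(1+2D/\sqrt n)(x_u+\kappa)$, the function $g_n-16\Delta h$ is Schur-convex when $c$ is small.

The state $\alpha$ majorizes $\beta$. With $\alpha'=(\alpha+\pi)/2$ and $\beta'=(\beta+\pi)/2$, Pinsker's inequality gives
$$h(\alpha)-h(\beta)=2S(\alpha'\|\beta')\ge\|\alpha'-\beta'\|_1^2=\tfrac1{16}\|\rho-\sigma\|_1^2.\qquad∎$$

### 3.3 Selecting among noncommuting statistics

For single-copy observables, selection among $M$ candidates at a cost logarithmic in $M$ is proved in [COPW26, Appendix A]. We need a version for collective observables such as $f_n$. It adapts the exponential mechanism [MT07] and the principle that stable algorithms generalize [BE02]. Related quantum ideas appear in [AR19, DMTL21].

**Lemma 3.5.** *Let $H_1,\dots,H_M$, with $M\ge2$, be Hermitian operators on $N$ registers with $\|H_i\|\le2NL$. Suppose that for all $i,j$ we can write $H_i=H_{ij}+D_{ij}$ with commuting Hermitian summands, where $H_{ij}$ is trivial on register $j$ and $\|D_{ij}\|\le L$. Then there is a measurement whose outcome $i$, on every product state $\sigma$, satisfies*
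$$\mathbb E_i\operatorname{tr}H_i\sigma\le\min_k\operatorname{tr}H_k\sigma+O\big(L\sqrt{N\log M}\,\log(2+N\log M)\big).$$

*Proof.* Put $\beta=L^{-1}\sqrt{(\log M)/N}$ and
$$K=\sum_i|i\rangle\otimes e^{-\beta H_i/2},\qquad R=(K^\dagger K)^{1/2},\qquad V=KR^{-1},\qquad H=\sum_i|i\rangle\langle i|\otimes H_i.$$
Apply the isometry $V$ and measure $i$. We have $V^\dagger e^{\beta H}V=MR^{-2}$ and $R^2\ge e^{-\beta H_k}$. The logarithm is operator concave and operator monotone, so for every $k$,
$$V^\dagger HV\le H_k+\beta^{-1}\log M.\tag{4}$$

Next we show that $V$ depends weakly on each register. Fix $j$ and replace each $H_i$ by $H_{ij}+tD_{ij}$, for $0\le t\le1$. By commutativity, $\dot K=YK$ with $Y$ Hermitian and $\|Y\|\le\beta L/2$. Therefore
$$\dot V=YV-V\dot RR^{-1},\qquad R\dot R+\dot RR=2R(V^\dagger YV)R.$$
In an eigenbasis of $R$, with eigenvalues $e^{l_u}$, this says
$$(\dot RR^{-1})_{uv}=\Big(1+\tanh\frac{l_u-l_v}2\Big)(V^\dagger YV)_{uv}.$$
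Here $|l_u-l_v|\le\kappa:=3\beta NL$.

Entrywise multiplication by $\sin(z(l_u-l_v))$ is the map $X\mapsto(R^{\mathrm iz}XR^{-\mathrm iz}-R^{-\mathrm iz}XR^{\mathrm iz})/2\mathrm i$, which has norm at most $\min\{1,z\kappa\}$. From
$$\tanh\frac y2=\int_0^\infty\frac{2\sin(zy)}{\sinh\pi z}\,dz$$
we conclude that $\|\dot V\|\le\gamma=O(\beta L\log(2+\kappa))$. So $V$ is within $\gamma$ of an isometry that does not touch register $j$.

Let $\omega=V\sigma V^\dagger$, and let $\mathcal R_j$ replace register $j$ by a fresh copy of its factor in $\sigma$. Then $\|\omega-\mathcal R_j\omega\|_1\le4\gamma$. In the sum
$$\omega-\mathcal R_1\cdots\mathcal R_N\omega=\sum_j\mathcal R_1\cdots\mathcal R_{j-1}(\omega-\mathcal R_j\omega),$$
the $j$th term has zero partial trace over register $j$. Its trace against $H$ therefore has modulus at most $4\gamma L$. Thus
$$\mathbb E_i\operatorname{tr}H_i\sigma=\operatorname{tr}[H\,\mathcal R_1\cdots\mathcal R_N\omega]\le\operatorname{tr}H\omega+4N\gamma L.$$
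Combine this with (4). ∎

### 3.4 Teleportation through an unknown state

The following is a form of port-based teleportation [IH08] in which the ports are unknown.

**Lemma 3.6.** *Let $0<\delta\le1/2$. Using $O(d_B^2/\delta^4)$ copies of $\rho_{BC}$, one can obtain the description of a pure state $\psi_{B\bar B}$ with $\psi_B$ invertible, and one use of a channel $\mathcal N:\bar B\to C$, such that*
$$\mathbb E\|\mathcal N\psi-\rho_{BC}\|_1=O(\delta).$$

*Proof.* Let $b=d_B$ and $N=\lceil b^2/\delta^4\rceil$. Obtain $\tilde\rho$ from $N$ copies of $\rho_B$ by Lemma 2.2(a), and put $\hat\rho=(1-\delta^2)\tilde\rho+\delta^2\pi$. Then $\operatorname{tr}\hat\rho^{-1}\le\delta^2N$. The quantity $q=\operatorname{tr}[\hat\rho^{-1}(\rho_B-\hat\rho)^2]$ satisfies
$$q\le\frac{2b}{\delta^2}\|\rho_B-\tilde\rho\|_2^2+2\delta^4\operatorname{tr}[\hat\rho^{-1}(\tilde\rho^2+\pi^2)],$$
so $\mathbb Eq=O(\delta^2)$.

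Let $|\psi\rangle=\sum_u\hat\rho^{1/2}|u\rangle_B|u\rangle_{\bar B}$. Take $N$ fresh copies of $\rho_{BC}$, on systems $B_jC_j$, and set
$$|v_j\rangle=\sum_u|u\rangle_{\bar B}\,\hat\rho^{-1/2}|u\rangle_{B_j},\qquad T_j=|v_j\rangle\langle v_j|,\qquad\Sigma=\frac1N\sum_jT_j.$$
Write $V_0=N^{-1/2}\sum_j|j\rangle\otimes T_j^{1/2}$ as $V\Sigma^{1/2}$ with $V$ an isometry. The channel $\mathcal N$ applies $V$, measures $j$ and outputs $C_j$.

The partial inner product $\langle v_j|\psi\rangle$ is the identity map $B_j\to B$. So using $V_0$ in place of $V$ would give exactly $\rho_{BC}$. In the input state,
$$\langle T_j\rangle=1,\qquad\langle T_j^2\rangle=\operatorname{tr}\hat\rho^{-1},\qquad\langle T_jT_k\rangle=\operatorname{tr}[\rho_B\hat\rho^{-1}\rho_B]=1+q\quad(j\ne k).$$
For a purification $\xi$ of the input, it follows that
$$\|(V-V_0)\xi\|^2=\langle(I-\Sigma^{1/2})^2\rangle\le\langle(I-\Sigma)^2\rangle\le q+\delta^2.$$
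Hence $\|\mathcal N\psi-\rho_{BC}\|_1\le2\sqrt{q+\delta^2}$. ∎

## 4. Gluing quantum Markov chains

In the hard instances, $A$ is correlated with a random half of $B$, and $C$ with the other half. With too few copies, a protocol cannot locate the halves. Monogamy of entanglement then limits it to about $7/8$ of the required correlation.

**Theorem 1.** *For $d_A,d_B,d_C\ge2$, $d=\min\{d_A,d_C\}$ and $0<\epsilon\le\epsilon_0$, gluing requires $\Omega\big(\min\{dd_B^2/\epsilon^2,d^2d_B^2\}/\log^3(dd_B)\big)$ copies.*

*Proof.* Take $\epsilon_0=10^{-6}$. We may assume $\epsilon\ge\epsilon_0/\sqrt d$, since the bound does not change below this value. Passing to subspaces, assume $d_A=d_C=2a$ and that $b=d_B$ is even. Put $m=ab$. Since $n\ge1$, we may assume that $m$ is large, and $o(1)$ refers to $m\to\infty$.

Let $\theta=400\epsilon$ and $N=2n$. Let $p=\Theta(\log m)$ be the least positive integer with $d_0^{1/p}\le1.01$, where $d_0=4a^2b$ is the output dimension. Suppose, for a small absolute constant $c_1$, that a protocol $\Lambda$ exists with
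$$N\le c_1\min\{mb/\theta^2,\ m^2\}/p^3.\tag{5}$$

**The instances.** Write $A=\mathbb C^2\otimes A'$ and $C=C'\otimes\mathbb C^2$. Choose independently a Haar-random projector $P$ of rank $b/2$ on $B$, and GUE matrices $G_A$ on $A'B$ and $G_C$ on $BC'$. Put $Q=I-P$, $Z=P-Q$, and
$$x=s\otimes PG_AP,\qquad y=QG_CQ\otimes s,\qquad\rho_{ABC}=(I+\theta x+\theta y)/d_0.$$

Let $\chi=\chi_0(\|G_A\|)\chi_0(\|G_C\|)$, where $\chi_0$ is $1$ on $[0,3]$, $0$ on $[4,\infty)$, and linear in between. When both norms are at most $4$, $\rho_{ABC}$ is a state of the form (1), with blocks $P$ and $Q$. Its marginals are $\pi(I+\theta x)$ and $\pi(I+\theta y)$.

Call the $AB$ inputs *left* and the $BC$ inputs *right*. Write $\rho_j(u)$ for $\pi(I+ux)$ or $\pi(I+uy)$ on input $j$, and $\rho_U(u)=\bigotimes_{j\in U}\rho_j(u)$. These are states for $0\le u\le200\theta$ when both norms are at most $4$.

Represent the protocol by its transposed Choi operator $\mathcal J\ge0$, so that
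$$\operatorname{tr}[O\Lambda(X)]=\operatorname{tr}[\mathcal J(O^T\otimes X)],\qquad\operatorname{tr}_0\mathcal J=I.$$
Let $\Phi_j^B$ be the maximally entangled projector on $B_0B_j$. Let $\Phi_j'$ be the one on $A_0'A_j'$ for left $j$, and on $C_0'C_j'$ for right $j$. Put $\Phi_j=\Phi_j'\Phi_j^B$.

**Two identities.** Let $G$ be $G_A$ or $G_C$, let $\tilde G$ be an independent copy, and let $\Gamma_\mu$ be an orthonormal basis of Hermitian matrices. If $f(X,G)$ is linear in $X$ and polynomial in $G$, Gaussian integration by parts gives
$$\mathbb E\,\chi f(G,G)=\mathbb E\,\chi\,\frac d{dz}f(\tilde G,G+z\tilde G)\Big|_{z=0}+\frac1m\sum_\mu\mathbb E\,(\partial_{\Gamma_\mu}\chi)f(\Gamma_\mu,G).\tag{6}$$
The derivatives of $\chi$ are bounded by $1$. They are supported on an event of probability $O(e^{-cm})$ on which both norms are at most $4$. On that event every $f$ used below is bounded by a polynomial in $m$, because $N\le m^2$. So the last term of (6) is always $e^{-\Omega(m)}$.

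Second, $\rho_j(u)=(1-t)\pi+t\rho_j(u/t)$. Fix a collection of inputs, and let $U$ contain each of them independently with probability $1-t$. For every subset $T$ of the collection, with complements taken inside it,
$$\pi_T\otimes\rho_{T^c}(u)=(1-t)^{-|T|}\,\mathbb E_U\big[\mathbf 1_{T\subseteq U}\,\pi_U\otimes\rho_{U^c}(u/t)\big].\tag{7}$$

**What a correct protocol must achieve.** We have $xy=0$ and $\mathbb E\tau(x^2)=\mathbb E\tau(y^2)=1/4$. Also $\|x+y\|\le4$ when $\chi>0$. Therefore
$$\mathbb E\,\chi\operatorname{tr}\big[(x+y)\Lambda(\rho_{AB}^{\otimes n}\otimes\rho_{BC}^{\otimes n})\big]\ge\theta\big(\tfrac12-o(1)\big)-8\epsilon=\theta(0.48-o(1)).\tag{8}$$

Apply (6) to the Gaussian matrices in the observable $x+y$. Differentiating a left input $j$ replaces that input by $\pi$ and inserts
$$\theta s_0s_j\,P_0^TP_j\Phi_jP_jP_0^T=\theta s_0s_j\,P_0^T\Phi_jP_0^T\le\theta P_0^T\Phi_jP_0^T.$$
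Here $s_0$ acts on the qubit of the output system $A$. Right inputs give the same bound with $Q$.

Now use (7) on all inputs with $t=1/100$. For fixed $U$, define
$$\omega_U=\operatorname{tr}_{U^c}\big[\mathcal J\,(\pi_U\otimes\rho_{U^c}(100\theta))\big],\qquad\langle X\rangle=\mathbb E\,\chi\operatorname{tr}\omega_UX.$$
When $\chi>0$, $\omega_U$ is a state and is maximally mixed on $U$. Let $\Omega_L$ and $\Omega_R$ be the sums of $\Phi_j$ over the left and right inputs in $U$, and put
$$\Xi_U=4\big\langle P_0^T\Omega_LP_0^T+Q_0^T\Omega_RQ_0^T\big\rangle.$$
Then (8) yields
$$\mathbb E_U\Xi_U\ge4\cdot0.99\cdot0.48-o(1)\ge1.9-o(1).\tag{9}$$
We will show that $\Xi_U<1.8$ for every $U$.

**Averaging over $P$.** Put $Y=Z_0^T$, $\Omega=\Omega_L+\Omega_R$ and $K=2(\Omega_L-\Omega_R)+\Omega Y$. Then
$$\Xi_U=\langle\Omega\rangle+\operatorname{Re}\langle YK\rangle.$$

Let $\partial_{uv}$ be the derivation on polynomials in the entries of $P$ with $\partial_{uv}P=[e_{uv},P]$. Haar invariance and complex linearity give $\mathbb E_P\,\partial_{uv}(\cdot)=0$. Since $\partial_{uv}Y=Ye_{vu}-e_{vu}Y$ and $\operatorname{tr}Y=0$, we have $\sum_{u,v}e_{uv}\,\partial_{uv}Y=-bY$. So for any operator-valued polynomial $F(P)$,
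$$\mathbb E_P\,YF=\frac1b\sum_{u,v}\mathbb E_P\,e_{uv}Y\,\partial_{uv}F,$$
where $e_{uv}$ acts on $B_0$.

Apply this to $F=K\otimes\rho_{U^c}(100\theta)$, noting that $\chi$ does not depend on $P$. The derivatives of $K$ contribute
$$\frac1b\big[\operatorname{tr}_{B_0}(Y\Omega Y)-\operatorname{tr}_{B_0}(Y\Omega)\,Y\big]=\frac1{b^2}\sum_{j\in U}\Phi_j'(I-YZ_j).$$
The Hermitian involution $YZ_j$ fixes the range of $\Phi_j^B$, so $I-YZ_j\le2(I-\Phi_j^B)$. Hence
$$\Xi_U\le\Big\langle\sum_{j\in U}X_j\Big\rangle+|\mathcal E|,\qquad X_j=\Big(1-\frac2{b^2}\Big)\Phi_j+\frac2{b^2}\Phi_j',\tag{10}$$
where $\mathcal E$ is the contribution of the derivatives of $\rho_{U^c}(100\theta)$.

**The main term.** Consider any set of at most $p$ inputs. For distinct inputs on the same side, $\|\Phi_j\Phi_k\|=1/m$ and $\|\Phi_j'\Phi_k'\|=1/a$. A sum of projectors has the same norm as their block Gram matrix. So on either side,
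$$\Big\|\sum\Phi_j\Big\|\le1+\frac pm,\qquad\Big\|\sum\Phi_j'\Big\|\le1+\frac pa.$$

For left $j$ and right $k$, we have $\Phi_j\Phi_k=\Phi_k'\Phi_j^B\Phi_k^B\Phi_j'$ and $\|\Phi_j^B\Phi_k^B\|=1/b$. Thus, for unit block vectors $(\zeta_j)$ and $(\xi_k)$,
$$\Big|\sum_{j,k}\langle\zeta_j|\Phi_j\Phi_k|\xi_k\rangle\Big|\le\frac1b\Big(\sum_{j,k}\|\Phi_k'\zeta_j\|^2\Big)^{1/2}\Big(\sum_{j,k}\|\Phi_j'\xi_k\|^2\Big)^{1/2}\le\frac1b+\frac pm.$$
This bounds the left–right block of the Gram matrix. Summing over both sides, we get $\|\sum\Phi_j\|\le1+1/b+2p/m$ and $\|\sum\Phi_j'\|\le2+2p/a$. For every even $b\ge2$, it follows that
$$\Big\|\sum X_j\Big\|\le1+\frac1b+\frac2{b^2}-\frac2{b^3}+\frac{4p}m\le\frac74+\frac{4p}m.$$

Moreover $0\le X_j\le I$ and $E_j(X_j)\le3m^{-2}I$. Lemmas 3.1 and 3.2, with (5), give
$$\Big\langle\sum_{j\in U}X_j\Big\rangle\le1.01\cdot\frac74+O(\sqrt{c_1})+o(1).\tag{11}$$
Lemma 3.2 also bounds $\|\Omega_L\|_{(2p)}$ and $\|\Omega_R\|_{(2p)}$ by $O(1)$. So $\|K\|_{(2p)}=O(1)$.

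**The remainder.** For a left input $j\notin U$, put
$$T_j=\frac1b\sum_{u,v}e_{uv}\otimes[e_{uv},P]_j=[\Phi_j^B,P_j].$$
In $\mathcal E$, differentiating this input replaces it by $\pi$ and inserts $100\theta\,s_j(T_jG_jP_j+P_jG_jT_j)\,YK$, where $G_j$ is $G_A$ on core $j$.

Apply (6) to $G_j$. The derivative falls on another left input $k\notin U$. Both inputs are now replaced by $\pi$, and the inserted operator is $\frac{(100\theta)^2}m\,h_{jk}YK$, where
$$h_{jk}=s_js_k\,P_k\big(T_jW_{jk}P_j+P_jW_{jk}T_j\big)P_k.$$
Right inputs give the same expression with $Q$ in place of $P$.

Use (7) on the inputs outside $U$ with $t=1/2$, and call the new random set $U'$. Up to $o(1)$, $\mathcal E$ is the expectation of
$$\frac{4(100\theta)^2}m\,\chi\operatorname{tr}[\omega'MYK].$$
Here $M$ sums $h_{jk}$ over distinct $j,k\in U'$ on the same side, and $\omega'$ is a state that is maximally mixed on $U\cup U'$.

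Expanding the commutators writes $M$ as four sums of the kind in Lemma 3.3, with $r=b$. Apply Lemma 3.1 with $q=p$, and use $\|MYK\|_{(p)}\le\|M\|_{(2p)}\|K\|_{(2p)}$. This gives
$$|\mathcal E|=O\Big(\frac{\theta^2}m\Big(\frac{Np}b+N^{1/2}p^{3/2}+p^2\Big)\Big)+o(1)=O(\sqrt{c_1})+o(1).$$

By (10) and (11), $\Xi_U<1.8$ for small $c_1$ and large $m$. This contradicts (9). So (5) fails, which proves the theorem. ∎

## 5. Recovering quantum Markov chains

A recovery protocol must respect the decomposition (1) without seeing $A$. Many mutually incompatible reset channels may nearly fix $\rho_{BC}$, so finding one of them is not enough. We compose such channels until none of them increases a certain entropy much further. This is an entropy-increment argument, in the spirit of [BH13].

Put $b=d_B$ and $D=d_Bd_C$.

**Lemma 5.1.** *Let $0<\delta\le1/2$ and let $\omega_{B\bar B}$ be known. From $bD(\log D/\delta)^{O(1)}$ copies of $\rho_{BC}$ one can select a reset channel $\mathcal F'$, with all $\lambda_k$ invertible, such that*
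$$\mathbb E\|\mathcal F'\rho_{BC}-\rho_{BC}\|_1\le\delta,\qquad\mathbb E\,S(\mathcal F'\omega)\ge S(\mathcal F\omega)-\delta$$
*for every reset channel $\mathcal F$ that fixes $\rho_{BC}$.*

*Proof.* We use $2n$ copies, with $n\ge D$. There are at most $(b^2+1)^b$ choices of the dimensions of the $L_k$ and $R_k$. For each choice, a reset channel is a Lipschitz function of a unitary on $B$ and of the states $\lambda_k$, which together have $O(b^2)$ real parameters. So reset channels have an $n^{-4}$-net $\mathcal F_1,\dots,\mathcal F_M$ in diamond norm, with invertible $\lambda_k$ and $\log M=O(b^2\log n)$.

Let $\alpha_i,\beta_i$ be the states of Lemma 3.4 for the pair $\rho_{BC},\mathcal F_i\rho_{BC}$. Each is the image of one copy of $\rho_{BC}$ under a known channel. Attach a fixed ancilla to every copy, and dilate these two channels to unitaries $U_i,U_i'$ on one copy and its ancilla. With $\Delta$ from Lemma 3.4 and $\gamma=\Delta\delta^2/(4\log b)$, define
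$$H_i=(U_i^\dagger)^{\otimes n}f_nU_i^{\otimes n}\otimes I-I\otimes(U_i'^\dagger)^{\otimes n}f_nU_i'^{\otimes n}-\gamma S(\mathcal F_i\omega)I.$$
Its expectation is $g_n(\alpha_i)-g_n(\beta_i)-\gamma S(\mathcal F_i\omega)$.

The operator $f_n$ is permutation invariant, and $f_n=f_{n-1}\otimes I+\phi(J_n)$ with commuting summands. So Lemma 3.5 applies with $N=2n$ and $L=1+\log n$.

Let $\mathcal F$ fix $\rho_{BC}$; the identity is one such reset channel. For a net point nearest to $\mathcal F$, we have $\|\alpha_i-\beta_i\|_1\le n^{-4}$. By this and continuity of entropy, the expectation of $H_i$ is $-\gamma S(\mathcal F\omega)+O(1)$. Lemmas 3.4 and 3.5 therefore give
$$\Delta\,\mathbb E\|\mathcal F'\rho_{BC}-\rho_{BC}\|_1^2+\gamma\big(S(\mathcal F\omega)-\mathbb ES(\mathcal F'\omega)\big)\le b\sqrt n\,(\log n)^{O(1)}.$$

The right side is at most $\gamma\delta$ once $(b/\sqrt n+bD/n)(\log n)^{O(1)}\le\delta^3$. This holds for some $n=bD(\log D/\delta)^{O(1)}$, and the entropy bound follows. Since entropies lie in $[0,2\log b]$, we also get
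$$\mathbb E\|\mathcal F'\rho_{BC}-\rho_{BC}\|_1^2\le\gamma(\delta+2\log b)/\Delta\le\delta^2.\qquad∎$$

**Lemma 5.2.** *Let $\mathcal F$ be a reset channel that fixes $\rho_B$. For every state $\omega_{B\bar B}$, with $\eta=\|\omega_B-\rho_B\|_1$,*
$$\|\mathcal F\omega-\omega\|_1^2\le4\big(S(\mathcal F\omega)-S(\omega)\big)+O(\eta^{1/4}\log b).$$

*Proof.* By Uhlmann's theorem, $\rho_B$ has an extension $\omega'_{B\bar B}$ with $\|\omega'-\omega\|_1\le2\sqrt\eta$.

In each block $k$, the states $\omega'$ and $\mathcal F\omega'$ have the same marginal on $R_k\bar B$. They also have the same marginal on $L_k$, because $\mathcal F\rho_B=\rho_B$. The state $\mathcal F\omega'$ is block diagonal and is a product across $L_k:R_k\bar B$ in each block. So $\log\mathcal F\omega'$ has the same expectation in both states, and
$$S(\mathcal F\omega')-S(\omega')=S(\omega'\|\mathcal F\omega')\ge\tfrac12\|\mathcal F\omega'-\omega'\|_1^2.$$
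Replacing $\omega'$ by $\omega$ changes the norm by at most $4\sqrt\eta$. By the Fannes–Audenaert inequality, it changes each entropy by $O(\eta^{1/4}\log b)$. ∎

**Theorem 2.** *For $d_B,d_C\ge2$ and $0<\epsilon\le1/2$, recovery with error $\epsilon$ is possible with $d_B^2d_C(\log(d_Bd_C)/\epsilon)^{O(1)}$ copies of $\rho_{BC}$.*

*Proof.* Let $T=\lceil\epsilon^{-4}\log b\rceil$ and $\delta=T^{-5}$. The protocol is as follows.

- Obtain $\psi$ by Lemma 3.6, and set aside the copies that implement $\mathcal N$. Put $\omega_0=\psi$.
- For $t=1,\dots,T$, apply Lemma 5.1 to $\omega_{t-1}$ with fresh copies. Call the result $\mathcal F_t$, and compute the description of $\omega_t=\mathcal F_t\omega_{t-1}$.
- Choose $t$ uniformly from $\{0,\dots,T-1\}$. Apply $\mathcal P_{\omega_t}:B\to B\bar B$ to the input, and then $\mathcal N:\bar B\to C$.

Every $(\omega_t)_B$ is invertible, so the Petz map is a channel. The number of copies is as claimed.

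Fix a chain $\rho_{ABC}$, let $\mathcal G$ be as in (2), and put $\mathcal F=\operatorname{tr}_A\circ\,\mathcal G$. Define
$$\eta=\|\mathcal N\psi-\rho_{BC}\|_1+\sum_{t=1}^T\|\mathcal F_t\rho_{BC}-\rho_{BC}\|_1.$$
Then $\mathbb E\eta=O(T^{-4})$. The channel $\mathcal N$ commutes with the $\mathcal F_t$, since they act on different systems. So for every $t$,
$$\|(\omega_t)_B-\rho_B\|_1\le\|\mathcal N\omega_t-\rho_{BC}\|_1\le\eta.$$

Lemma 5.1 gives $\mathbb ES(\mathcal F\omega_t)\le\mathbb ES(\omega_{t+1})+\delta$. Averaging over $t$ and telescoping,
$$\mathbb E\big[S(\mathcal F\omega_t)-S(\omega_t)\big]\le\frac{2\log b}T+\delta.$$
Since $\mathbb E\eta^{1/4}=O(1/T)$, Lemma 5.2 yields $\mathbb E\|\mathcal F\omega_t-\omega_t\|_1^2=O(\epsilon^4)$.

Consider the Markov chain $\sigma=\mathcal G\omega_t$ on $AB\bar B$. It satisfies
$$\sigma_{B\bar B}=\mathcal F\omega_t,\qquad\|\sigma_{AB}-\rho_{AB}\|_1\le\eta,\qquad\|\mathcal N\sigma-\rho_{ABC}\|_1=\|\mathcal G(\mathcal N\omega_t-\rho_{BC})\|_1\le\eta.$$
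By Lemma 2.1,
$$\|\mathcal N\mathcal P_{\omega_t}(\rho_{AB})-\rho_{ABC}\|_1\le2\eta+4\|\mathcal F\omega_t-\omega_t\|_1^{1/2}.$$
The right side has expectation $O(\epsilon)$. By convexity, the same bound holds for the averaged output. Rescaling $\epsilon$ completes the proof. ∎

## 6. Applying the Petz map

On inputs outside the Markov promise, the output of the Petz map has a term quadratic in the unknown state. We show that few copies cannot produce this term.

**Theorem 3.** *For $d_B,d_C\ge2$ and sufficiently small constant error, one use of $\mathcal P_{\rho_{BC}}$ on inputs with $B$-marginal $\rho_B>0$ costs $\tilde\Theta(d_B^2d_C^2)$ copies of $\rho_{BC}$.*

*Proof.* The upper bound is that of Gao and Yu: estimate $\rho_{BC}$, apply the Petz map of the estimate, and use [GY22, Theorem 3.7].

For the lower bound, pass to subspaces so that $b=d_B$ is even and $C=C'\otimes\mathbb C^2$. Invertibility on the original space is restored by adding an orthogonal block to $\rho_{BC}$ and to the input, with weight tending to zero. Let $m=\dim BC'$, which we may take to be large, and suppose $n\le m^2$.

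Let $G$ be GUE on $BC'$ and $\chi=\chi_0(\|G\|)$. For a small absolute constant $\theta\le1/8$, put
$$\rho_{BC}=\pi(I+\theta G\otimes s).$$
Then $\rho_B=\pi$. Fix a traceless diagonal sign matrix $Z$ on $B$, and take $\omega_{AB}=(I+s\otimes Z)/(2b)$ with $A$ a bit. Conditioning on $A=0$ gives a channel on the $n$ copies whose output is within trace distance $2\epsilon$ of
$$\pi\,R(I+Z)R,\qquad R=(I+\theta G\otimes s)^{1/2}.$$

Measure $O=GZG$. When $\|G\|\le4$, its expectation in this target state is
$$\tau(GZG)+\tau(GZGZ)+\frac{\theta^2}4\big[\tau(G^2ZG^2Z)-\tau(G^3ZGZ)\big]+O(\theta^3).$$
By Wick's formula, the four traces have means $0$, $0$, $1+m^{-2}$ and $m^{-2}$. Choose $\theta$ small, and then $\epsilon\le\theta^2/1000$. Since $\|O\|\le16$ when $\chi>0$, the protocol's output $\sigma$ satisfies
$$\mathbb E\,\chi\operatorname{tr}O\sigma\ge\theta^2/5-64\epsilon\ge\theta^2/10.\tag{12}$$

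On the other hand, write the channel through $\mathcal J$ as in Section 4, and apply (6) to each of the two factors $G$ in $O$. Their contraction with each other vanishes because $\operatorname{tr}Z=0$. Each remaining term replaces two distinct inputs $j,k$ by $\pi$ and inserts
$$\theta^2s_js_k\,\Phi_jZ_0\Phi_k=\frac{\theta^2}m\,s_js_k\,\Phi_jW_{jk}Z_j.$$

Apply (7) with $t=1/2$, then Lemmas 3.1 and 3.3 with $r=m$ and $p=\lceil\log 2m\rceil$. This gives
$$\big|\mathbb E\,\chi\operatorname{tr}O\sigma\big|=O\Big(\frac{\theta^2}m\Big(\frac{np}m+n^{1/2}p^{3/2}+p^2\Big)\Big)+o(1).$$
Comparison with (12) shows that $n=\Omega(m^2/\log^3m)$. ∎
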